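# On the degree of polynomial kernels for rankings that are far apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial Kendall kernel on rankings of $d$ items is universal at degree $d-1$. The standard example showing that this degree is necessary is fragile: swapping two adjacent items can change the class of a ranking. We ask how much degree can be saved when the two classes are far apart. On the Boolean cube, a distance of two already saves half of the degree. For rankings, we prove that almost nothing is saved. For every $\delta>0$ there is an $\varepsilon>0$ such that, for all large $d$, two distributions can agree on every polynomial of degree at most $(1-\delta)d$ in the pairwise comparisons, although each ranking drawn from one disagrees with each ranking drawn from the other on at least a fraction $\varepsilon$ of the pairs. The degree needed at separation $\varepsilon$ is therefore $(1-o(1))d$ if and only if $\varepsilon\to0$. The construction combines error-correcting codes with dice obtained from a positive relation in a free nilpotent group. We also determine, up to a logarithmic factor, how the degree falls as $\varepsilon$ approaches $1/2$.

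## 1 Introduction

Consider a survey in which each respondent ranks $d$ alternatives, and suppose that we wish to tell two groups of respondents apart. The polynomial kernel of degree $p$, introduced by Mania, Ramdas, Wainwright, Jordan and Recht (2018), does this with polynomials of degree $p$ in the pairwise comparisons. Those authors proved that degree $d-1$ distinguishes any two distributions.

Now suppose that the groups are plainly different: every ranking in the first disagrees with every ranking in the second on at least a fraction $\varepsilon$ of the pairs. Let $p_d(\varepsilon)$ be the least degree that always suffices under this assumption. How much smaller than $d-1$ is it?

There are two reasons to expect a saving of one half. First, $p$ comparisons can involve $2p$ items. Accordingly, the theorem of Mania et al. on the vanishing of the kernel's Fourier transform gives no restriction once $p\ge(d-1)/2$. Second, the worst-case degree on the cube $\{\pm1\}^n$ drops from $n$ to at most $n/2$ as soon as the two classes are not adjacent. This paper shows that the expectation is wrong. Table 1 summarizes the results.

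| Separation $\varepsilon$ | Degree $p_d(\varepsilon)$ |
|---|---|
| $\varepsilon\to0$, however slowly | $(1-o(1))d$ |
| fixed in $(0,1/2)$ | between $c_\varepsilon d$ and $(1-\varepsilon/2)d+1$ |
| $(1-\eta)/2$, with $d^{-1/2}\le\eta<1$ | $\eta^2d$, up to a factor $O(\log(2/\eta))$ |
| above $1/2$ | $1$ |

*Table 1: The degree needed to tell separated classes of rankings apart.*

### 1.1 Polynomials in pairwise comparisons

Jiao and Vert (2015) proposed the Kendall and Mallows kernels, between which the polynomial kernels interpolate. The underlying function spaces are older. By a theorem of Varchenko and Gelfand (1987), the polynomials of degree at most $p$ in the comparisons form a space whose dimension is the number of permutations with at least $d-p$ cycles. In particular, universality requires degree $d-1$. Mao and Wu (2022) found the exact degree needed to identify a mixture of a given number of rankings. Their indistinguishable mixtures are constructed for degrees below $d/2$.

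We know of no earlier study of $p_d(\varepsilon)$, but two existing methods give lower bounds. The first compares the dimension above with the size of the Kendall-distance codes of Barg and Mazumdar (2010). It gives $p_d(d^{-\gamma})\ge(\gamma-o(1))d$ for $0<\gamma<1$, but only $o(d)$ for fixed $\varepsilon$. The second embeds a Boolean cube in the set of rankings and uses a packing of the cube, as in the work of Ivanisvili, Vershynin and Xie (2024) on Jackson's inequality. It gives $(1/2-o(1))d$ as $\varepsilon\to0$, and Proposition 1 shows that it can go no further.

Our rankings are generated by sorting independent scores. Such models include permutation-fair dice (Ford et al., 2023; Purcell, 2024), and their algebraic structure is studied by Babson et al. (2026) and Turvey (2026). We need a different property from fairness, because many items must share each die.

### 1.2 Contributions

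After fixing notation in Section 2, we state our results in Section 3. The main one is Theorem 2, which constructs widely separated distributions that agree to nearly the full degree. Theorem 3 deduces the condition for $p_d(\varepsilon)\sim d$, and Corollary 4 gives consequences for kernel methods. Proposition 5 completes Table 1 by adapting standard arguments from coding theory.

Section 4 describes the construction. Its main idea is a set of dice that makes a comparison, which involves two items, reveal little more than the die of one item. All proofs are in the appendices.

## 2 An overview of polynomial kernels and separation

**Rankings and comparisons.** Let $d\ge2$. A ranking is a permutation $\sigma\in\mathbb S_d$, where $\sigma(i)$ is the rank of item $i$. The comparisons are the functions $\chi_{ij}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i))$ for $i<j$. We write $\Delta(\sigma,\pi)$ for the fraction of the $\binom d2$ comparisons on which $\sigma$ and $\pi$ differ.

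**Kernels.** The Kendall, polynomial and Mallows kernels are
$$
k_\tau=1-2\Delta,\qquad k^p=(1+k_\tau)^p,\qquad k_m^\nu=\exp\Big(-\nu\tbinom d2\Delta\Big).
$$
Since $k_\tau(\sigma,\pi)$ is the average of $\chi_{ij}(\sigma)\chi_{ij}(\pi)$, the reproducing kernel Hilbert space of $k^p$ is the space $\mathcal F_p$ of polynomials of degree at most $p$ in the comparisons. The indicator of a given order on $p+1$ items is a product of $p$ comparison indicators. Hence $\mathcal F_p$ contains every function of the relative order of $p+1$ given items, and $\mathcal F_{d-1}$ contains all functions.

**Agreement to degree $p$.** Two distributions $P,Q$ *agree to degree $p$* if $\mathbb E_Pg=\mathbb E_Qg$ for all $g\in\mathcal F_p$. Equivalently, the maximum mean discrepancy
$$
\operatorname{MMD}_k^2(P,Q)=\sum_{\sigma,\pi}(P-Q)(\sigma)\,k(\sigma,\pi)\,(P-Q)(\pi)
$$
vanishes for $k=k^p$.

**Separation.** Nonempty sets $A,B\subset\mathbb S_d$ are *$\varepsilon$-separated* if $\Delta(\sigma,\pi)\ge\varepsilon$ for all $\sigma\in A$ and $\pi\in B$. For $0<\varepsilon\le1$, let $p_d(\varepsilon)$ be the least $p$ such that, for every such pair of sets, some $g\in\mathcal F_p$ is positive on $A$ and negative on $B$. This number is nonincreasing in $\varepsilon$ and lies between $1$ and $d-1$.

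Such a $g$ exists exactly when the convex hulls of $A$ and $B$ in feature space are disjoint. Therefore
$$
p_d(\varepsilon)>p\iff\text{some }P,Q\text{ with }\varepsilon\text{-separated supports agree to degree }p. \tag{1}
$$

**Single-peaked rankings.** For $x\in\{\pm1\}^d$, give item $j$ the score $jx_j$, and let $\sigma_x$ rank the items by increasing score. Then
$$
\chi_{ij}(\sigma_x)=x_j\qquad(i<j). \tag{2}
$$
These rankings form a cube with coordinates $x_2,\dots,x_d$, on which degree in the comparisons is ordinary degree. Splitting the cube by parity gives two classes that require degree $d-1$. This is the fragile example mentioned in the abstract.

## 3 The degree needed for separated classes

We begin with the barrier at one half.

**Proposition 1.** *If $A,B\subset\{\pm1\}^n$ are at Hamming distance at least two, then some polynomial of degree at most $n/2$ is positive on $A$ and negative on $B$.*

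Flipping one coordinate in (2) changes at most $d-1$ comparisons. So for $\varepsilon>2/d$, degree $d/2$ suffices for all $\varepsilon$-separated classes of single-peaked rankings. General rankings behave differently.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $\ell\ge4$ and $d\ge\ell^{C\ell}$, there are at least $2^{d/\ell}$ distributions on $\mathbb S_d$ such that:*

*(a) any two of them have $\ell^{-C\ell}$-separated supports;*

*(b) all of them agree to degree $\lfloor(1-3/\ell)d\rfloor$.*

The separation in (a) does not depend on $d$, and it holds for every pair of rankings in the two supports. The agreement in (b) is exact. Combining the theorem with a simple upper bound gives the following.

**Theorem 3.** *There are absolute constants $C',\varepsilon_0>0$ such that, whenever $d^{-2}\le\varepsilon\le\varepsilon_0$,*
$$
\Big(1-C'\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)d\;\le\;p_d(\varepsilon)\;\le\;\Big\lceil\Big(1-\frac\varepsilon2\Big)d\Big\rceil .
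$$
*The upper bound holds for all $\varepsilon\in(0,1]$. In particular, $p_d(\varepsilon_d)/d\to1$ if and only if $\varepsilon_d\to0$.*

Thus no assumption that the classes differ on $o(d^2)$ pairs can improve the leading term of the degree $d-1$ of Mania et al. The same example limits testing, classification and regression.

**Corollary 4.** *For every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that the following holds for all large $d$, with $p=\lfloor(1-\delta)d\rfloor$. There are distributions $P,Q$ with $\varepsilon$-separated supports $A,B$ such that:*

*(a) $\operatorname{MMD}_{k^p}(P,Q)=0$.*

*(b) For every convex loss $\psi$, the zero function minimizes $\mathbb E_P\psi(g)+\mathbb E_Q\psi(-g)$ over $g\in\mathcal F_p$.*

*(c) The function $\Delta(\cdot,A)$, which is $1$-Lipschitz for $\Delta$, has uniform distance at least $\varepsilon/2$ from $\mathcal F_p$.*

*(d) With $\lambda=\frac\nu2\binom d2$, the Mallows kernel satisfies $\operatorname{MMD}^2_{k_m^\nu}(P,Q)\le4\lambda^{p+1}/(p+1)!$.*

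A bandwidth $\nu$ of order $d^{-2}$ matches the scale of the distance between the classes. At that bandwidth, the bound in (d) is $d^{-(1-\delta)d}e^{O(d)}$, although the Mallows kernel is universal.

We now turn to wide separations. Two independent uniform rankings are typically at distance close to $1/2$, and this is where the degree stops being linear in $d$.

**Proposition 5.** *There is an absolute constant $c>0$ such that, for $0<\eta<1$,*
$$
\frac{c\,\eta^2d}{\log(2/\eta)}\;\le\;p_d\Big(\frac{1-\eta}2\Big)\;\le\;184\,\eta^2d+3 .
$$
*Moreover, $p_d(\varepsilon)=1$ for $1/2<\varepsilon\le1$.*

## 4 A family of neutral dice

To prove Theorem 2 we turn codewords into rankings. Item $i$ reads the symbol $c_i$ of a codeword and rolls the corresponding die, and the items are then sorted by their rolls. With arbitrary dice, $p$ comparisons can depend on $2p$ symbols, which leads back to degree $d/2$. We need dice for which this number is close to $p$.

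A *set of $m$ dice with $L$ faces* consists of probability measures $\mu_0,\dots,\mu_{m-1}$ on $(0,L)$ of the following form. Each face $(r-1,r)$, for $1\le r\le L$, belongs to exactly one die. That die spreads a positive mass uniformly over the face, and the other dice give it no mass. Put $\theta_a=\mu_a-\mu_0$. We call the dice *neutral to order $\ell$* if
$$
\int_{x_1<\dots<x_j}d\theta_{a_1}(x_1)\cdots d\theta_{a_j}(x_j)=0
\qquad\text{for all }1\le j\le\ell\text{ and all }a_1,\dots,a_j. \tag{3}
$$
The indices $a_i$ may repeat.

For example, assign $2m$ faces of mass $1/2$ in the order $0,1,\dots,m-1,m-1,\dots,1,0$. By symmetry, any two rolls are in uniformly random order, so these dice are neutral to order two.

This kind of fairness cannot extend to three rolls when repeats are allowed. If it did, the distribution functions $F,G$ of any two dice would satisfy
$$
\int(F-G)^2\,dF=\int(F-G)^2\,dG=\tfrac13-\tfrac23+\tfrac13=0,
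$$
and so $F=G$. (An identity of this type underlies the two-sample test of Lehmann, 1951.) Condition (3) asks for less. The order of $j$ rolls may depend on the dice that were rolled, provided that the interaction among all $j$ of them vanishes. This can be achieved to every order.

**Proposition 6.** *For all $m,\ell\ge2$, there is a set of $m$ dice that is neutral to order $\ell$ and has at most $2500\,\ell\,m^{2\ell+1}(16m\ell)^{2\ell}$ faces.*

We show that neutral dice correspond to a product of exponentials, all with positive coefficients, that equals the identity in a free nilpotent group. The existence of such products is a known phenomenon in control theory (Hilgert, Hofmann and Lawson, 1985). We give a direct proof that bounds the number of factors.

### 4.1 From dice to rankings

Fix dice that have $L$ faces and are neutral to order $\ell$, and let $n<d$. Call items $1,\dots,n$ *rolled* and the remaining items *markers*. Give the markers fixed scores in $\{1,\dots,L\}$, with at least $\lfloor(d-n)/L\rfloor$ markers at each value. Ties between markers are broken by index.

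For $c\in\{0,\dots,m-1\}^n$, give the rolled items independent scores $x_i\sim\mu_{c_i}$. These are almost surely distinct and not integers. Let $R_c$ be the law of the ranking of all $d$ items by increasing score.

**Lemma 7.**

*(a) If $c$ and $c'$ differ in $s$ coordinates, then every ranking in the support of $R_c$ differs from every ranking in the support of $R_{c'}$ on at least $s\lfloor(d-n)/L\rfloor$ comparisons.*

*(b) For $g\in\mathcal F_p$, the function $c\mapsto\mathbb E_{R_c}g$ is a sum of functions that each depend on at most $p+n/\ell$ coordinates of $c$.*

The map $c\mapsto R_c$ therefore converts Hamming distance into Kendall distance while nearly preserving degree. Over a large alphabet, the cosets of a code can be far apart and still look uniform on nearly all coordinates. Theorem 2 follows by averaging $R_c$ over such cosets.

## 5 Conclusions

We have shown that the degree $d-1$ of the universal polynomial kernel is asymptotically necessary even for classes that are far apart. Saving a constant fraction of the degree requires separation on a constant fraction of the pairs. The degree remains linear in $d$ until that fraction reaches $1/2$.

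Two quantitative gaps remain. The fraction of the degree that is saved at a small fixed separation $\varepsilon$ lies between order $\varepsilon$ and order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$, and we have not determined it. Neutral dice with polynomially many faces in $m$ and $\ell$ would show that it is $\varepsilon^{\Theta(1)}$. The second gap is the logarithm in Proposition 5, which resembles the gap between the Gilbert–Varshamov and linear programming bounds for binary codes.

## Outline of the appendices

Appendix A proves Proposition 6 and Lemma 7, and then deduces Theorems 2 and 3. Appendix B states the two classical facts about Lie polynomials that we use. Appendix C contains the remaining proofs.

## A Proofs of main results

### A.1 Proof of Proposition 6

Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $Y_1,\dots,Y_{m-1}$, with all monomials of degree greater than $\ell$ set to zero. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. Let $\mathfrak L\subset\mathcal A$ be the Lie algebra generated by the variables, and put
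$$
Y_0=-(Y_1+\dots+Y_{m-1}).
$$
A *positive product of length $L\ge1$* is an expression $\prod_{r=1}^L\exp(s_rY_{b_r})$ with all $s_r>0$ and $b_r\in\{0,\dots,m-1\}$.

**Reduction to an identity in $\mathcal A$.** Given a positive product, assign the face $(r-1,r)$ to die $b_r$ with mass $s_r$, and do not yet normalize the measures. The $\mathcal A$-valued measure $\sum_{a\ge1}\theta_aY_a=\sum_{a\ge0}\mu_aY_a$ has constant density $s_rY_{b_r}$ on face $r$. Split the region $x_1<\dots<x_j$ according to the number of points in each face. This gives the identity of Chen (1957):
$$
\prod_{r=1}^L\exp(s_rY_{b_r})=1+\sum_{j=1}^{\ell}\ \sum_{a_1,\dots,a_j\ge1}\Big(\int_{x_1<\dots<x_j}d\theta_{a_1}\cdots d\theta_{a_j}\Big)Y_{a_1}\cdots Y_{a_j}.
$$
If the product equals $1$, then (3) holds. The case $j=1$ shows that all the measures have the same positive total mass, and dividing by this mass preserves (3). It therefore suffices to find a positive product of the stated length that equals $1$.

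**A spanning set for $\mathfrak L$.** Set
$$
\beta=\frac1{4m\ell},\qquad \Lambda=(4/\beta)^\ell,\qquad \alpha=\frac1{50\Lambda},\qquad N=\frac{m^\ell}{\alpha^2}.
$$
Note that $N$ is an integer. Let $G_a=\exp(\beta Y_a)$ for $1\le a\le m-1$. Let $I$ be the set of strings $w=(a_1,\dots,a_j)$ over $\{1,\dots,m-1\}$ with $1\le j\le\ell$, so that $|I|\le m^\ell$. For $w\in I$ put
$$
u_w=G_{a_1}\cdots G_{a_{j-1}},\qquad v_w=u_wG_{a_j},\qquad V_w=u_wY_{a_j}u_w^{-1}.
$$
Then $\|V_w\|\le e^{2\ell\beta}\le2$.

**Lemma 8.** *There are linear functionals $z_w$ on $\mathfrak L$ such that, for every $Z\in\mathfrak L$,*
$$
Z=\sum_{w\in I}z_w(Z)V_w\qquad\text{and}\qquad\sum_{w\in I}|z_w(Z)|\le\Lambda\|Z\|.
$$

*Proof.* By Fact 1 of Appendix B, it suffices to write each bracket
$$
(\operatorname{ad}Y_{a_1})\cdots(\operatorname{ad}Y_{a_{j-1}})\,Y_{a_j},\qquad j\le\ell, \tag{4}
$$
as a combination of the $V_w$ whose coefficients have absolute sum at most $\Lambda$.

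Define $D_a(W)=G_aWG_a^{-1}-W$. This operator raises the lowest degree of $W$ by at least one, and $1+D_a=\exp(\beta\operatorname{ad}Y_a)$. Hence
$$
\operatorname{ad}Y_a=\beta^{-1}\sum_{i\ge1}\frac{(-1)^{i-1}}{i}D_a^i .
$$
Substituting in (4) gives a combination of terms $D_{a_1}^{i_1}\cdots D_{a_{j-1}}^{i_{j-1}}Y_{a_j}$, with coefficients at most $\beta^{-\ell}$ in absolute value. A term vanishes unless $i_1+\dots+i_{j-1}\le\ell-1$, which leaves $\binom{\ell-1}{j-1}\le2^\ell$ terms. Expanding each $D_a$ as conjugation minus the identity writes each remaining term as a signed sum of at most $2^\ell$ elements $V_w$. The absolute sum of the coefficients is thus at most $4^\ell\beta^{-\ell}=\Lambda$. ∎

**Positive approximate inverses.** For $1\le a\le m-1$, let
$$
T_a=\prod_{b\ne a}\exp(\beta Y_b/N),
$$
where $b$ runs over $\{0,\dots,m-1\}\setminus\{a\}$ in increasing order. Put $S=\beta\sum_{b\ne a}\|Y_b\|=\beta(2m-3)\le1/(2\ell)$.

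Since $\sum_{b\ne a}Y_b=-Y_a$, the elements $T_a$ and $\exp(-\beta Y_a/N)$ agree in degrees zero and one. In each degree $i$, both have norm at most $(S/N)^i/i!$. So both have norm at most $e^{S/N}$, and
$$
\|T_a-\exp(-\beta Y_a/N)\|\le2\big(e^{S/N}-1-S/N\big)\le(S/N)^2e^{S/N}.
$$
For $w=(a_1,\dots,a_j)$, define the positive product $\tilde v_w=T_{a_j}^N\cdots T_{a_1}^N$. Telescoping over its $jN\le\ell N$ factors $T_a$ gives
$$
\|\tilde v_w-v_w^{-1}\|\le\frac{\ell S^2e^{\ell S}}N\le\frac{e^{1/2}}{4\ell N}.
$$
Also $\|v_w\|\le e^{\ell\beta}\le e^{1/8}$. Writing $v_w\tilde v_w=1+E_w$, we obtain $\|E_w\|\le1/N$, and hence
$$
\sum_{w\in I}\|E_w\|\le\alpha^2. \tag{5}
$$

**Cancelling the error exactly.** Let $\mathcal B=\{Z\in\mathfrak L:\|Z\|\le25\alpha^2\}$. For $Z\in\mathcal B$, write $z_w=z_w(Z)$. Lemma 8 gives
$$
\sum_w|z_w|\le25\alpha^2\Lambda=\alpha/2<\beta. \tag{6}
$$
Fix an order on $I$, let $a(w)$ be the last letter of $w$, and define
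$$
\Pi(Z)=\prod_{w\in I}\Big[u_w\exp\big((\beta+z_w)Y_{a(w)}\big)\,\tilde v_w\Big]
=\prod_{w\in I}\Big[\exp(z_wV_w)\,(1+E_w)\Big].
$$
By (6), the first expression is a positive product. Its length is at most
$$
|I|\,\ell mN\le2500\,\ell\,m^{2\ell+1}(16m\ell)^{2\ell}.
$$

Now expand the second expression. It contains the terms $1$ and $\sum_wz_wV_w=Z$. Put $y=\sum_w\|z_wV_w\|$, so that $y\le\alpha$ by (6). Bounding all other terms by submultiplicativity and (5) gives
$$
\|\Pi(Z)-1-Z\|\le e^{y+\alpha^2}-1-y\le e^{\alpha+\alpha^2}-1-\alpha\le3\alpha^2 .
$$
In particular $\|\Pi(Z)-1\|\le28\alpha^2$. We have $\|\log(1+W)-W\|\le\|W\|^2$ whenever $\|W\|\le1/2$. Since $\alpha\le1/50$, it follows that
$$
\|Z-\log\Pi(Z)\|\le3\alpha^2+(28\alpha^2)^2\le4\alpha^2 .
$$
By Fact 2 of Appendix B, $\log\Pi(Z)\in\mathfrak L$. Thus $Z\mapsto Z-\log\Pi(Z)$ is a continuous map of the finite-dimensional compact convex set $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Pi(Z)=1$. ∎

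### A.2 Proof of Lemma 7

**Part (a).** Take score vectors $x$ and $x'$ that produce the two rankings, where $x_i$ lies in a face of die $c_i$ and $x_i'$ lies in a face of die $c_i'$. If $c_i\ne c_i'$, these faces are different. So some integer in $\{1,\dots,L-1\}$ lies strictly between $x_i$ and $x_i'$. Every marker with that score is compared with item $i$ in opposite ways by the two rankings. Summing over these $i$ proves the claim.

**Part (b).** By linearity, we may assume that $g$ is a product of at most $p$ comparisons. Comparisons between two markers are constant, so we discard them. Form a graph on the rolled items, with an edge for each comparison in $g$ between two of them.

For each connected component $K$, including isolated vertices, let $e_K$ be the number of comparisons in $g$ that involve an item of $K$. This count includes comparisons with markers. Then
$$
e_K\ge|K|-1\qquad\text{and}\qquad\sum_Ke_K\le p .
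$$
Let $g_K$ be the product of these $e_K$ comparisons. It depends only on the scores $(x_i)_{i\in K}$. By independence,
$$
\mathbb E_{R_c}g=\prod_K\phi_K(c),\qquad \phi_K(c)=\int g_K\prod_{i\in K}d\mu_{c_i}(x_i).
$$
Say that a function has *order at most $s$* if it is a sum of functions that each depend on at most $s$ coordinates of $c$. Clearly $\phi_K$ has order at most $|K|$. There are three cases.

1. If $e_K\ge|K|$, then $\phi_K$ has order at most $e_K$.

2. If $e_K=|K|-1$ and $|K|>\ell$, then $\phi_K$ has order at most $e_K+1$. There are at most $n/\ell$ such components.

3. If $e_K=|K|-1$ and $|K|\le\ell$, then the $e_K$ comparisons form a spanning tree of $K$, so none of them involves a marker. Hence $g_K$ is almost everywhere a linear combination of indicators of orderings of $(x_i)_{i\in K}$. Substitute $\mu_{c_i}=\mu_0+\theta_{c_i}$ and expand the product of measures. The term in which every factor is $\theta_{c_i}$ integrates to zero by (3). Every other term omits at least one coordinate of $K$. So $\phi_K$ has order at most $|K|-1=e_K$.

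The order of a product is at most the sum of the orders. Therefore $\mathbb E_{R_c}g$ has order at most $\sum_Ke_K+n/\ell\le p+n/\ell$. ∎

### A.3 Proof of Theorem 2

Let
$$
t=\Big\lfloor\frac d{4\ell+1}\Big\rfloor,\qquad n=4\ell t,
$$
and let $m$ be the power of two with $(e\ell)^4<m\le2(e\ell)^4$. Identify $\{0,\dots,m-1\}$ with the field $\mathbb F_m$. Proposition 6 gives $m$ dice that are neutral to order $\ell$ and have $L=\ell^{O(\ell)}$ faces. If $C$ is large enough, the assumption $d\ge\ell^{C\ell}$ ensures that
$$
t\ge\frac d{5\ell},\qquad t\ge L,\qquad d\ge6\ell^2. \tag{7}
$$
The code comes from the Gilbert–Varshamov argument.

**Lemma 9.** *Some linear code $\mathcal C\subset\mathbb F_m^n$ has $m^t$ cosets with the following properties. Any $n-4t$ coordinates of a uniform element of a coset are independent and uniform. Words from different cosets differ in more than $t$ coordinates.*

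*Proof.* The number of vectors in $\mathbb F_m^n$ with at least $4t$ zero entries is at most
$$
\binom n{4t}m^{n-4t}\le(e\ell)^{4t}m^{n-4t}<m^{n-3t}.
$$
A uniformly random $(n-3t)\times n$ matrix annihilates a given nonzero vector with probability $m^{-(n-3t)}$. So there is such a matrix in which any $n-4t$ columns are linearly independent. Let $\mathcal C$ be its row space. Every coset of $\mathcal C$ has the first property, and $|\mathcal C|\le m^{n-3t}$.

A Hamming ball of radius $t$ contains at most $\binom ntm^t\le(4e\ell)^tm^t\le m^{2t}$ words. The words within distance $t$ of a given coset therefore number at most $m^{n-t}$, and they form a union of cosets. Choosing cosets greedily gives at least $m^t$ of them with the second property. ∎

For each of these cosets, take the average of $R_c$ over its words $c$. This gives $m^t\ge2^{5t}\ge2^{d/\ell}$ distributions on $\mathbb S_d$.

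There are $d-n\ge t$ markers. By Lemmas 7(a) and 9, rankings from two different supports differ on at least $t\lfloor t/L\rfloor\ge t^2/(2L)$ comparisons. By (7), their distance $\Delta$ is at least
$$
\frac{t^2}{Ld^2}\ge\frac1{25\ell^2L}\ge\ell^{-C\ell},
$$
again for $C$ large enough. This proves (a).

Let $p=n-8t$, so that $p+n/\ell=n-4t$. For $g\in\mathcal F_p$, Lemma 7(b) writes $\mathbb E_{R_c}g$ as a sum of functions of at most $n-4t$ coordinates. By Lemma 9, its average over any coset equals its average over $\mathbb F_m^n$. So all the distributions agree to degree $p$. Finally,
$$
p=(4\ell-8)t\ge d-\frac{9d}{4\ell+1}-4\ell\ge\Big(1-\frac3\ell\Big)d,
$$
where the last step uses $d\ge6\ell^2$. This proves (b). ∎

### A.4 Proof of Theorem 3

For the lower bound, let $\ell$ be the largest integer with $\ell^{C\ell}\le\varepsilon^{-1/2}$. If $\varepsilon_0$ is small enough, then $\ell\ge4$, and $\ell$ is at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We have $d\ge\varepsilon^{-1/2}\ge\ell^{C\ell}$ and $\ell^{-C\ell}\ge\varepsilon$. Theorem 2 and (1) give $p_d(\varepsilon)>(1-3/\ell)d$.

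For the upper bound, let $p=\lceil(1-\varepsilon/2)d\rceil$. We may assume that $p<d-1$. Since
$$
\binom{p+1}2>\frac{p^2}2\ge(1-\varepsilon)\binom d2,
$$
two rankings that order items $1,\dots,p+1$ in the same way are at distance less than $\varepsilon$. On a pair of $\varepsilon$-separated sets, the class is therefore a function of the order of these items. Every such function belongs to $\mathcal F_p$.

The last assertion of the theorem follows from the two bounds and the monotonicity of $p_d$. ∎

## B Background on Lie polynomials

We use the notation of Appendix A.1, and write $(\operatorname{ad}Y)W=YW-WY$. For $W\in\mathcal A$ with zero constant term, the series for $\exp W$ and $\log(1+W)$ are finite. The following facts are proved in Reutenauer (1993, Chapters 1 and 3).

**Fact 1 (Dynkin–Specht–Wever).** *If $Z=\sum Z_{a_1\dots a_j}Y_{a_1}\cdots Y_{a_j}$ belongs to $\mathfrak L$, then*
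$$
Z=\sum\frac{Z_{a_1\dots a_j}}j\,(\operatorname{ad}Y_{a_1})\cdots(\operatorname{ad}Y_{a_{j-1}})\,Y_{a_j}.
$$

**Fact 2 (Baker–Campbell–Hausdorff).** *If $Z_1,\dots,Z_r\in\mathfrak L$, then $\log(e^{Z_1}\cdots e^{Z_r})\in\mathfrak L$.*

## C Miscellaneous proofs

### C.1 Proof of Proposition 1

We use an eigenvalue argument in the style of Friedman (1992). Suppose that no such polynomial exists. By the duality behind (1), there are distributions $P$ on $A$ and $Q$ on $B$ such that the nonzero function $f=P-Q$ has Fourier coefficients only on sets $J$ with $|J|>n/2$.

The adjacency matrix $M$ of the cube has eigenvalue $n-2|J|$ on the character of $J$. Hence $f^\top Mf<0$. But no edge joins $A$ to $B$, so every term of $f^\top Mf$ is nonnegative. This is a contradiction. ∎

### C.2 Proof of Corollary 4

Take two of the distributions in Theorem 2, with $\ell=\lceil3/\delta\rceil\ge4$. Part (a) is immediate.

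For (b), let $s=\mathbb E_Pg=\mathbb E_Qg$. By convexity, the risk of $g$ is at least $\psi(s)+\psi(-s)\ge2\psi(0)$.

For (c), let $F=\Delta(\cdot,A)$ and $g\in\mathcal F_p$. Then
$$
\varepsilon\le\mathbb E_QF-\mathbb E_PF=\mathbb E_Q(F-g)-\mathbb E_P(F-g)\le2\|F-g\|_\infty .
$$

For (d), write $k_m^\nu=e^{-\lambda}\sum_{j\ge0}\lambda^jk_\tau^j/j!$. The kernel $k_\tau^j$ has squared discrepancy zero for $j\le p$, and at most $4$ for every $j$. The claim follows from $e^{-\lambda}\sum_{j>p}\lambda^j/j!\le\lambda^{p+1}/(p+1)!$. ∎

### C.3 Proof of Proposition 5

Note that $\Delta\ge(1-\eta)/2$ is equivalent to $k_\tau\le\eta$.

**Lower bound.** By (2), $k_\tau(\sigma_x,\sigma_y)=\sum_j\omega_jx_jy_j$, where $\omega_j=(j-1)/\binom d2$ and $\sum_j\omega_j^2\le2/d$. For fixed $x$ and uniform $y$, Hoeffding's inequality shows that this sum exceeds $\eta$ with probability at most $e^{-\eta^2d/4}$. A greedy choice therefore gives a set $X$ of at least $e^{\eta^2d/4}$ single-peaked rankings with pairwise $k_\tau\le\eta$.

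Let $p=p_d((1-\eta)/2)$. The space $\mathcal F_p$ realizes every sign pattern on $X$, so its restriction to $X$ has dimension $|X|$. By (2), this dimension is at most $\sum_{i\le p}\binom di\le(ed/p)^p$. Hence $p\log(ed/p)\ge\eta^2d/4$, which implies the lower bound.

**Upper bound.** We compare moments with those of the uniform distribution $U$, following Sidelnikov (1974). Let $j=\lceil92\eta^2d\rceil$. It suffices to show that degree $2j+1$ is enough, and we may assume that $j\le d/2$. Suppose that $P$ and $Q$ agree to degree $2j+1$, and that $k_\tau\le\eta$ between their supports.

The kernel $\kappa=(\eta+k_\tau)^{2j+1}$ is positive semidefinite and has constant row sums. So $\operatorname{MMD}^2_\kappa(P,U)\ge0$ gives $\mathbb E_{P\times P}\,\kappa\ge\mathbb E_{U\times U}\,\kappa$. Also $\kappa(\sigma,\cdot)\in\mathcal F_{2j+1}$, and all moments of $k_\tau$ under $U\times U$ are nonnegative. Therefore
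$$
(2\eta)^{2j+1}\ge\mathbb E_{P\times Q}\,\kappa=\mathbb E_{P\times P}\,\kappa\ge\mathbb E_{U\times U}\,\kappa\ge(2j+1)\,\eta\;\mathbb E_{U\times U}\,k_\tau^{2j}.
$$
It follows that $\mathbb E_{U\times U}\,k_\tau^{2j}<(2\eta)^{2j}$.

On the other hand, the inversion table of a uniform permutation has independent uniform entries. So under $U\times U$, the variable $k_\tau$ is a sum of $d$ independent symmetric variables, of which the $i$-th has variance $(i^2-1)/\big(3\binom d2^2\big)$. The last $\lceil d/2\rceil$ of these variances are at least $1/(3d^2)$. Every term in the expansion of the $2j$-th moment is nonnegative. Keeping only the products of $j$ distinct squares gives
$$
\mathbb E_{U\times U}\,k_\tau^{2j}\ge\frac{(2j)!}{2^j}\binom{\lceil d/2\rceil}j(3d^2)^{-j}\ge\Big(\frac j{3e^2d}\Big)^j\ge(2\eta)^{2j}.
$$
This is a contradiction. By (1), $p_d((1-\eta)/2)\le2j+1\le184\eta^2d+3$.

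**Separation above one half.** In this case $k_\tau<0$ between the supports. If $P$ and $Q$ agreed to degree one, we would have $0\le\mathbb E_{P\times P}\,k_\tau=\mathbb E_{P\times Q}\,k_\tau<0$. Hence $p_d(\varepsilon)=1$. ∎

## References

Babson, E., Duchin, M., Iseli, A., Poggi-Corradini, P., Thurston, D. and Tucker-Foltz, J. (2026). Models of random spanning trees. *Random Structures and Algorithms* 68(3).

Barg, A. and Mazumdar, A. (2010). Codes in permutations and error correction for rank modulation. *IEEE Transactions on Information Theory* 56.

Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics* 65.

Ford, R., Grime, J., Harshbarger, E. and Pollock, B. (2023). Go first dice for five players and beyond. *Recreational Mathematics Magazine* 10.

Friedman, J. (1992). On the bit extraction problem. *Proceedings of FOCS*.

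Hilgert, J., Hofmann, K. H. and Lawson, J. D. (1985). Controllability of systems on a nilpotent Lie group. *Beiträge zur Algebra und Geometrie* 20.

Ivanisvili, P., Vershynin, R. and Xie, X. (2024). Jackson's inequality on the hypercube. arXiv:2410.19949.

Jiao, Y. and Vert, J.-P. (2015). The Kendall and Mallows kernels for permutations. *Proceedings of ICML*.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics* 22.

Mania, H., Ramdas, A., Wainwright, M. J., Jordan, M. I. and Recht, B. (2018). On kernel methods for covariates that are rankings. *Electronic Journal of Statistics* 12. arXiv:1603.08035.

Mao, C. and Wu, Y. (2022). Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics* 50. arXiv:2009.06784.

Purcell, M. (2024). Building sets of permutation-fair dice. *American Mathematical Monthly* 131.

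Reutenauer, C. (1993). *Free Lie Algebras*. Oxford University Press.

Sidelnikov, V. M. (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mathematics of the USSR-Sbornik* 24.

Turvey, L. (2026). Permutations from ranking independent random variables. arXiv:2610.11895.

Varchenko, A. N. and Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications* 21.
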